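# Nonlinear Independent Component Analysis: Uniqueness Results under a Single Cauchy–Riemann Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how little of conformality is needed to make nonlinear independent component analysis unique. Let $n\ge3$ independent sources be mixed by a real-analytic embedding $\mathbf f$ into a complex space. Suppose that $\mathbf f$ satisfies exactly one equation $\sum_j c_j\,\partial\mathbf f/\partial s_j=0$, whose unknown constant coefficients are nonzero and have non-real ratios. Such a function may contain an arbitrary invertible analytic mixture of $n-2$ variables. Let the sources have densities supported on intervals, with at most one density equal to the exponential of a polynomial on the whole line. We prove that, within this model, the sources are determined up to order, scale and shift. There is exactly one exception, formed by gamma sources whose rates are orthogonal to the coefficients. The condition on the densities cannot be weakened to non-Gaussianity. For positive continuous densities on the whole line, the mixing function need only be continuously differentiable. Under a further condition on the densities, the analytic result extends to several equations in general position.

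**Keywords:** independent component analysis, blind source separation, identifiability, Cauchy–Riemann equations.

## 1 Introduction

In independent component analysis (ICA), one observes a random vector

$$\mathbf x=\mathbf f(\mathbf s),\tag{1}$$

where the sources $s_1,\dots,s_n$ are independent and $\mathbf f$ is an unknown invertible function. If $\mathbf f$ is linear and at most one source is Gaussian, the distribution of $\mathbf x$ determines the sources up to trivial indeterminacies (Comon, 1994).

For nonlinear $\mathbf f$, Hyvärinen and Pajunen (1999) obtained two contrasting results. Without restrictions on $\mathbf f$, there are infinitely many unrelated solutions. For two bounded sources with known supports, on the other hand, a conformal $\mathbf f$ fixing the origin is determined up to a rotation. Buchholz et al. (2022) removed the remaining ambiguity for densities bounded above and below. They also treated conformal mappings for $n\ge3$, where these form only a finite-dimensional family.

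Other uniqueness results rely on temporal or auxiliary information (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020), on nonlinearities acting on one sensor at a time (Taleb and Jutten, 1999), or on sparse Jacobians (Zheng et al., 2022). A further group exploits a difference in smoothness between the mixing function and the densities. Thus Kivva et al. (2022) combine piecewise affine functions with Gaussian mixtures, and Manring and Huang (2026) combine analytic functions with a known density that has kinks.

In this paper we return to the two results of Hyvärinen and Pajunen and ask what separates them. A conformal mapping of the plane satisfies one linear equation, $\partial f/\partial s_1+i\,\partial f/\partial s_2=0$. We keep just one such equation, however large $n$ is:

$$\sum_{j=1}^n c_j\frac{\partial\mathbf f}{\partial s_j}=0.\tag{2}$$

Here $\mathbf f$ has complex values and the $c_j$ are unknown complex constants. The equation leaves $\mathbf f$ free in $n-2$ directions. Nevertheless, for analytic $\mathbf f$, generic coefficients and $n\ge3$, it gives uniqueness for all source densities supported on intervals, provided that at most one is the exponential of a polynomial on the whole line. This includes uniform, logistic and Student sources, for which analyticity alone does not give uniqueness.

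The reason is as follows. Equation (2) singles out a family of parallel planes in the source space, and the observations determine the images of these planes together with their conformal structure. On each plane, the conditional density is a product of $n$ ridge functions. The offsets of the ridges reveal the position of the plane, and hence all the sources.

Section 2 defines the model and constructs its spurious solutions. Section 3 proves the uniqueness results, also for several equations of the form (2). Section 4 discusses their scope.

## 2 The model and its indeterminacies

### 2.1 Assumptions

We make three assumptions.

1. There are $n\ge3$ independent sources. Each $s_j$ has a density $p_j$ whose support is the closure of an open interval $I_j$, bounded or not. We write $S=I_1\times\dots\times I_n$.

2. The function $\mathbf f:S\to\mathbb C^m$ is a real-analytic embedding. The kernel of the complex $m\times n$ matrix $D\mathbf f(\mathbf s)$ is the same subspace $K\subset\mathbb C^n$ at every point. We put $k=\dim K$.

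3. We have $k\ge1$, and $K$ is in *general position*: on $K$, any $k$ of the coordinates $z_1,\dots,z_n$ are linearly independent, and no coordinate is a real multiple of another.

Thus $k$ counts the equations (2) that $\mathbf f$ satisfies. Since $\mathbf f$ is an immersion, $K$ contains no nonzero real vector, so $2k\le n$. For $k=1$, Assumption 3 says that $c_j\ne0$ and $c_i/c_j\notin\mathbb R$ for $i\neq j$.

A *solution* is any representation $\mathbf x=\tilde{\mathbf f}(\mathbf y)$ that satisfies the same assumptions and in which $\tilde{\mathbf f}$ has the same image as $\mathbf f$. Its intervals, densities and kernel need not be those of the true model. The condition on the image is automatic if both functions extend to homeomorphisms of the closed boxes onto closed sets. We say that the solution is *unique* if $\mathbf y$ always equals $\mathbf s$ up to permutation, scaling and shift of the components.

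Two examples show the size of the model.

First, write an invertible real linear mixture of the sources as $(z,\mathbf t)\in\mathbb C\times\mathbb R^{n-2}$, and let

$$\mathbf x=\big(F(z,\mathbf t),\,\mathbf T(\mathbf t)\big)\in\mathbb C\times\mathbb R^{n-2}.\tag{3}$$

Here $F$ is any analytic family of injective conformal mappings of $z$, and $\mathbf T$ is any analytic diffeomorphism. This model has $n$ real sensors and $k=1$.

Second, let $\mathbf x=\mathbf F(\mathbf A\mathbf s)$, where $\mathbf A$ is a complex $m\times n$ matrix with $n/2\le m<n$, and $\mathbf F$ is any biholomorphic mapping of a neighbourhood of $\mathbf A(S)$. Then $K=\ker\mathbf A$ and $k=n-m$.

In both examples, Assumptions 2 and 3 hold for almost every mixing matrix.

### 2.2 Construction of spurious solutions

Suppose that an analytic diffeomorphism $\mathbf h$ of $S$ preserves the distribution of $\mathbf s$ and satisfies $D\mathbf h\,K=K$. Then $\mathbf f\circ\mathbf h^{-1}$ gives another solution.

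If we allowed $k=0$, the second condition would be void. For positive analytic densities, one could then transform each source to a standard Gaussian, rotate, and transform back. This is the familiar non-uniqueness, so at least one equation is needed.

When $k\geq1$, some special distributions still cause difficulties.

- A source is *polynomial* if $I_j=\mathbb R$ and $\log p_j$ is a polynomial.
- A source is *exponential-polynomial* if $I_j=\mathbb R$ and $\log p_j$ is a finite sum of terms $Ct^re^{\lambda t}$, with $C,\lambda\in\mathbb C$ and integers $r\geq0$.
- The sources are *balanced gamma* if each $I_j$ is a half-line with endpoint $t_j$, each $p_j(t)$ is proportional to $|t-t_j|^{\gamma_j}e^{-\mu_jt}$ on $I_j$, and $\sum_j\mu_jc_j=0$ for all $\mathbf c\in K$.

Note that a uniform source is not polynomial in this sense.

**Theorem 1** *Under Assumptions 1–3, the solution is not unique in either of the following cases:*

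*(a) the sources are balanced gamma;*

*(b) $k=1$, all sources are polynomial of degree at most $d$, and $n\ge d(d+1)/2+3$.*

*Proof.* (a) Take $t_j=0$. The gamma variable $r=\sum_j\mu_js_j$ is independent of $\mathbf s/r$ (see Lukacs, 1955). Let $\phi$ be the decreasing analytic bijection of $(0,\infty)$ that preserves the distribution of $r$. Then $\mathbf h(\mathbf s)=\phi(r)\mathbf s/r$ preserves the distribution of $\mathbf s$ and is not affine. Since $dr$ vanishes on $K$, we have $D\mathbf h\,\mathbf c=(\phi(r)/r)\,\mathbf c$ for $\mathbf c\in K$.

(b) Let $V=\operatorname{Re}K$, let $W$ be a linear complement of this plane, and put $Q=\sum_j\log p_j(s_j)$. Expand $Q(\mathbf t+\mathbf v)$ in powers of $\mathbf v\in V$. The coefficients of degree $d$ are constant. The other $d(d+1)/2$ coefficients, which include $Q(\mathbf t)$, are polynomials in $\mathbf t\in W$.

Extend a maximal functionally independent subset of them to $n-3$ functionally independent polynomials on $W\cong\mathbb R^{n-2}$. The vector product of their gradients is a nonzero divergence-free field that annihilates every coefficient. Its flow $\mathbf T_\tau$ is analytic, and it is complete because $Q$ has compact level sets.

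The mappings $\mathbf t+\mathbf v\mapsto\mathbf T_\tau(\mathbf t)+\mathbf v$ preserve volume, $Q$ and $K$. There are infinitely many of them, whereas only finitely many combinations of permutations, scalings and shifts preserve the distribution. $\square$

## 3 Uniqueness

### 3.1 Statement of the results

**Theorem 2** *Let Assumptions 1–3 hold, and let at most one source be polynomial. If $k\ge2$, assume also that at least $k+1$ sources are not exponential-polynomial. Then the solution is unique if and only if the sources are not balanced gamma.*

The conditions on the densities concern only the true sources, and no smoothness is required of them. In particular, bounded sources are always uniquely determined.

Theorems 1 and 2 also identify the counterpart of the Gaussian distribution. Consider identically distributed sources, with $k=1$ and $\sum_jc_j\ne0$. Then the solution is unique for every $n\ge3$ exactly when the sources are not polynomial.

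On the whole line, analyticity can be dropped. In (3), for example, $\mathbf T$ may then be any $C^1$ diffeomorphism.

**Theorem 3** *Replace "real-analytic" by "$C^1$" in Assumption 2, for the model and for its solutions. Let $k=1$, let every $p_j$ be positive and continuous on $\mathbb R$, and let at most one source be polynomial. Then the solution is unique.*

### 3.2 Using the Cauchy–Riemann equations

Fix a solution, with densities $q_l$ on intervals $J_l$. Its other objects carry a tilde. Put $a_j=\log p_j$, $b_l=\log q_l$ and $\mathbf h=\tilde{\mathbf f}^{-1}\circ\mathbf f$, so that $\mathbf y=\mathbf h(\mathbf s)$. By the chain rule, $D\mathbf h\,K=\tilde K$.

The mapping $\mathbf z\mapsto\operatorname{Re}\mathbf z$ is a bijection of $K$ onto a real subspace $V$. We call the convex sets $(\mathbf t+V)\cap S$ *leaves*. A set of leaves is called open or dense if its union is. The diffeomorphism $\mathbf h$ maps leaves onto leaves, and the formula

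$$\mathbf h(\mathbf t+\operatorname{Re}\mathbf z)=\mathbf h(\mathbf t)+\operatorname{Re}H(\mathbf z)$$

defines a bijection $H$ between convex polyhedra $P\subset K$ and $\tilde P\subset\tilde K$. Its derivative is the restriction of $D\mathbf h$ to $K$, so $H$ is biholomorphic. Since $\mathbf h$ induces a mapping between the quotients by $V$ and $\tilde V$, the ratio $|\det D\mathbf h|/|\det H'|^2$ is constant on each leaf.

Let $L_j$ be the $j$th coordinate restricted to $V$. By Assumption 3, the $L_j$ are nonzero and pairwise non-proportional, and so are the $\tilde L_l$.

If some $y_l$ is a function of $s_j$ alone, we call both variables *recovered*. The function is then affine, because both variables are pluriharmonic and non-constant on leaves. Uniqueness therefore means that all sources are recovered.

Given the recovered sources, $\mathbf h$ carries the joint distribution of the other $s_j$ to that of the other $y_l$. This holds for almost every given value by independence, and for every value by continuity. It has two consequences.

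First, if $n-1$ sources are recovered, then so is the last. Indeed, a monotone bijection between two given distributions with interval supports is determined by its direction.

Second, with products taken over the unrecovered variables only,

$$\prod_jp_j(s_j)=C\,|\det D\mathbf h|\prod_lq_l(y_l)\quad\text{almost everywhere.}\tag{4}$$

We shall use the classical elimination of ridge functions (Kagan et al., 1973). Suppose that $\mathbf h$ is affine on a leaf, with linear part $M:V\to\tilde V$. Where (4) holds with positive factors, $\sum a_j(s_j)-\sum b_l(y_l)$ is constant on that leaf. Any term whose linear form is not proportional to $L_j$ can be removed by differentiating along a vector $\mathbf v$ in the kernel of that form with $L_j(\mathbf v)=1$. For unrecovered $s_j$ and every $r\ge2n$, this gives

$$a_j^{(r)}(s_j)=\begin{cases}\rho^r\,b_l^{(r)}(y_l)&\text{if }\tilde L_lM=\rho L_j,\\[2pt] 0&\text{if there is no such }l.\end{cases}\tag{5}$$

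There is at most one such $l$. Derivatives may be taken in the sense of distributions.

*Proof of Theorem 3.* Each $P$ is a whole complex line, so each $H$ is affine and every $J_l$ equals $\mathbb R$. The joint density of $\mathbf y$ is positive and continuous. Hence so are the $q_l$, and (4) holds everywhere.

Suppose that $s_j$ is neither polynomial nor recovered. It ranges over $\mathbb R$ on each leaf, so the first case of (5) applies on each leaf. The index $l$ is the same for all leaves, by continuity and connectedness. Thus $y_l=\rho s_j+\beta$, where $\rho$ and $\beta$ are continuous, constant on leaves, and not both constant. By (5), $a_j(t)-b_l(\rho t+\beta)$ is a polynomial in $t$ of degree less than $2n$.

Consider the closed group of affine bijections $g$ for which $a_j\circ g-a_j$ is such a polynomial. We have just seen that it is not discrete, so it contains a one-parameter subgroup. Differentiating along this subgroup shows that $(\mu t+\nu)a_j'(t)$ is a polynomial for some $(\mu,\nu)\ne(0,0)$.

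Hence $a_j$ is a polynomial plus, possibly, a term $\gamma\log|t-t_0|$ and a jump at $t_0$. Continuity excludes both additions, which is a contradiction. So $n-1$ sources are recovered, and therefore all are. $\square$

The rest of this section proves Theorem 2. The main difficulty is to show that $H$ is affine when the leaves are not complex lines.

### 3.3 Using analyticity

The first lemma is a standard fact on Abel's functional equation (see Pirio, 2006). Gyotoku (2026) has applied its planar form to mappings that preserve independence.

**Lemma 1** *Let $\xi_1,\dots,\xi_r$ and $G$ be real-analytic near a point where the $d\xi_i$ are nonzero and pairwise non-proportional. Then continuous solutions $u_i$ of $\sum_iu_i(\xi_i)=G$ are analytic there. The solutions for $G=0$ form a finite-dimensional space, and this also holds for holomorphic functions.*

*Proof.* The symmetric powers $(d\xi_i)^r$ are linearly independent. Differentiating the equation $r$ times therefore expresses each $u_i^{(r)}(\xi_i)$ through lower derivatives. So the vector $U=(u_i^{(\nu)}(\xi_i))_{i,\,0\le\nu<r}$ satisfies $\partial_\alpha U=B_\alpha U+E_\alpha$ in every coordinate direction, with analytic coefficients. A distributional solution of such a system is smooth by bootstrapping. Integration along coordinate lines shows that it is analytic and determined by its value at one point. $\square$

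For unrecovered $s_j$, call $t\in I_j$ *critical* if some $y_l$ is constant on the hyperplane section $\{s_j=t\}$ of $S$. Critical values cannot accumulate in $I_j$, since analyticity would then make $s_j$ recovered. Critical values of the $y_l$ are defined symmetrically.

**Lemma 2** *The density of an unrecovered variable has a version that is positive and analytic away from its critical values.*

*Proof.* Let $t$ be non-critical for $s_j$. Choose a small box in $\{s_j=t\}$ on which every $y_l$ has a nonzero tangential gradient. Raise (4) to the power $1/n$, and integrate over the translate of the box to $s_j=t'$.

The left side is a positive constant times $p_j(t')^{1/n}$. On the right, each $q_l^{1/n}\circ y_l$ depends continuously on $t'$ in $L^n$ of the box, as is seen by approximating $q_l^{1/n}$ in $L^n(\mathbb R)$ by continuous functions. By Hölder's inequality, the right side is continuous in $t'$.

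Thus all densities in (4) are continuous away from critical values, and so positive on dense open sets. The differentials of the unrecovered variables are pairwise non-proportional on a dense open subset of $S$. By Lemma 1, each density is positive and analytic on a dense open set of values.

Finally, return to a non-critical $t$. Every other variable in (4) is a non-constant analytic function on $\{s_j=t\}$. At some point of this section, all of them take values in those dense open sets. Near that point, (4) shows that $p_j$ is positive and analytic. $\square$

### 3.4 Using conformal mappings of polygons

**Proposition 1** *If $k=1$, then $\mathbf h$ is affine on every leaf.*

This holds without any condition on the sources beyond Assumption 1, so we may interchange the two representations. The use of Schwarz–Christoffel mappings in ICA comes from Hyvärinen and Pajunen (1999) and Buchholz et al. (2022).

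Suppose that the proposition fails. By analyticity, $H$ is non-affine on a dense open set of leaves. No source is recovered, since one recovered source would make every $H$ affine. On a leaf we use complex coordinates $z$ and $w=H(z)$, with $s_j=t_j+\operatorname{Re}(c_jz)$ and $y_l=\tilde t_l+\operatorname{Re}(\tilde c_lw)$. Away from critical values,

$$\sum_ja_j(s_j)-\sum_lb_l(y_l)=\log|H'(z)|^2+\text{const}.\tag{6}$$

We shall freely normalize $z$ and $w$ by similarities.

**Lemma 3** *Near every real point $t_0$ of the closure of $I_j$,*

$$a_j(t)=\gamma\log|t-t_0|+\Phi(t),\tag{7}$$

*apart from a possible jump at $t_0$. Here $\Phi$ is analytic at $t_0$ and $\gamma>-1$. The same holds for the $b_l$.*

*Proof.* By Lemma 2, we may assume that $t_0$ is critical or an endpoint. Choose a non-affine leaf in which $s_j=t_0$ is a chord or a side, respectively. Near a generic point of this segment, $H$ is conformal (by reflection, in the case of a side) and maps the segment into a level line of some $y_l$. Choose the point so that $H''\ne0$ there and all the other variables take non-critical interior values.

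Normalize so that the point and its image are $0$, and both lines are the real axis. Write $z=\xi+i\eta$ and $v=\operatorname{Im}H$. Critical values do not accumulate at $t_0$: otherwise one $y_i$ would be constant on infinitely many horizontal lines near $0$, hence on all of them, and $H$ would be affine. The same applies to $y_l$.

For small $\eta\ne0$ inside the leaf, (6) therefore reads

$$a(\eta)-b(v)=G(\xi,\eta),$$

where $a,b$ are rescaled versions of $a_j,b_l$, and $G$ is analytic at $0$. Differentiation in $\xi$ gives $v\,b'(v)=-G_\xi\,v/v_\xi$.

The functions $v/\eta$ and $v_\xi/\eta$ are analytic at $0$, with the nonzero values $H'(0)$ and $H''(0)$. Hence $b'$ is meromorphic at $0$ with at most a simple pole. So is $a'=b'(v)v_\eta+G_\eta$. This proves (7), and integrability gives $\gamma>-1$. $\square$

Now fix a non-affine leaf. Then $P$ and $\tilde P$ are convex polygons other than the whole plane. Besides finite boundary points, they may have *ends* at infinity. An end is *narrow* if it is a half-strip, and *wide* if it is a sector or a half-plane.

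We use the following standard facts (Ahlfors, 1979; Driscoll and Trefethen, 2002).

- The mapping $H$ extends to a homeomorphism of the boundaries, ends included.
- A neighbourhood of any boundary point is mapped onto a half-disc by a power or an exponential. In these coordinates, $H$ extends conformally by reflection.
- The exterior angles $e_i\pi$ sum to $2\pi$. Here $0<e_i<1$ at a vertex, $e_i=1$ at a narrow end, and $e_i>1$ at a wide end.
- A conformal parametrization by the unit disc has derivative $C\prod_i(\tau-\tau_i)^{-e_i}$, where the $\tau_i$ correspond to the vertices and ends.

**Lemma 4** *If a finite boundary point $z_0$ has a finite image, then $H$ extends holomorphically across $z_0$, with $H'(z_0)\ne0$. In particular, the two angles are equal.*

*Proof.* Let $z_0=H(z_0)=0$, and let $U$ be the intersection of $P$ with a small disc about $0$. Apply $\partial/\partial z$ to (6), and replace $\bar z$ by an independent variable $\bar\zeta$:

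$$\frac{H''(z)}{H'(z)}=\sum_j\frac{c_j}2\,a_j'\Big(t_j+\frac{c_jz+\overline{c_j\zeta}}2\Big)-H'(z)\sum_l\frac{\tilde c_l}2\,b_l'\Big(\tilde t_l+\frac{\tilde c_lH(z)+\overline{\tilde c_lH(\zeta)}}2\Big).$$

By Lemma 3, both sides are meromorphic in $(z,\bar\zeta)$ for $z,\zeta\in U$. They agree when $z=\zeta$, so they agree everywhere.

Fix $\zeta\in U$. Both $\zeta$ and $H(\zeta)$ are nonzero. As $z\to0$, the arguments therefore stay away from the only possible poles, $t_j$ and $\tilde t_l$. One integration gives

$$H'(z)=\exp\big(\Psi_1(z)-\Psi_2(H(z))\big),$$

with $\Psi_1,\Psi_2$ holomorphic at $0$. Let $R_i$ be the primitive of $e^{\Psi_i}$ that vanishes at $0$. Then $H=R_2^{-1}\circ R_1$ near $0$. $\square$

**Lemma 5** *Suppose that a finite boundary point $z_0$ of $P$ corresponds to an end of $\tilde P$. Then the end is narrow. Number the variables so that its sides are level lines of $y_1$, and choose signs so that $y_2,\dots,y_n\to-\infty$ along it. Then:*

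*(a) For $l\ge2$, the derivative $b_l'$ has a positive limit at $-\infty$. It is constant on $J_l$, away from critical values, unless the level lines of $y_l$ are perpendicular to the sides.*

*(b) If $z_0$ is a vertex, the gradient of $\sum_j\Phi_j(s_j)$ along the leaf vanishes at $z_0$. Here $\Phi_j$ is the analytic part in (7) at the value $s_j(z_0)$.*

*Proof.* Let $z_0=0$, and let $P$ coincide near $0$ with the sector $0<\arg z<\theta\pi$. By (6) and (7),

$$\psi(w):=\sum_lb_l(y_l)=\sum_j\big[\gamma_j\log|\operatorname{Re}(c_jz)|+\Phi_j(s_j)\big]+\log\Big|\frac{dz}{dw}\Big|^2+\text{const},\tag{8}$$

where the constant may change across the lines $\operatorname{Re}(c_jz)=0$. Let $D_l$ be the product of the derivatives along the level lines of the $y_i$ with $i\ne l$. As a distribution, $D_l\psi$ is a nonzero multiple of $b_l^{(n-1)}(y_l)$.

*Wide ends.* Suppose that the end is the sector $-\tilde\theta\pi<\arg w<0$. After scaling, $z$ equals $w^{-\theta/\tilde\theta}$ times a convergent power series in $w^{-1/\tilde\theta}$ with constant term $1$. Write $w=re^{i\varphi}$. For small $\delta$ and some $\varepsilon>0$, (8) gives

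$$\psi=\Gamma\log r+F(\varphi)+O(r^{-\varepsilon}),$$

locally uniformly for $\varphi\in(-\delta,0)$. Each differentiation improves the error by a factor $1/r$. Moreover, $e^F$ is integrable at $\varphi=0$, because only one of the logarithms in (8) is singular on that side and its coefficient exceeds $-1$.

Apply $D_l$, restrict to a ray, and integrate $n-1$ times. On the tail of $J_l$ reached by these rays,

$$b_l(t)=\text{polynomial}+\beta_l\log|t|+o(1).$$

Since $q_l$ is integrable, each polynomial is constant or tends to $-\infty$. Their sum along a ray is $O(\log r)$, so all are constant. Integrability now forces $\beta_l<-1$.

It follows that $F(\varphi)=\sum_l\beta_l\log|\operatorname{Re}(\tilde c_le^{i\varphi})|+\text{const}$. Exactly one term is singular at $\varphi=0$, and it makes $e^F$ non-integrable. This contradiction shows that the end is narrow.

*Narrow ends.* Write $w=u+iv$, and normalize the end to $0<v<\theta\pi$, $u\to-\infty$. After a shift, $z$ equals $e^w$ times a convergent power series in $e^{w/\theta}$ with constant term $1$.

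Put $\sigma_j(v)=\operatorname{Re}(c_je^{iv})$. On a compact $v$-interval free of zeros of the $\sigma_j$, and for very negative $u$, (8) gives a convergent and termwise differentiable expansion

$$\psi=\Gamma u+F_0(v)+\sum_{\lambda>0}F_\lambda(v)e^{\lambda u}.$$

The exponents have the form $\lambda=\nu+\nu'/\theta$ with integers $\nu,\nu'\geq0$. For $\lambda>0$, each $F_\lambda$ is a trigonometric polynomial with real frequencies, divided by a power of $\prod_j\sigma_j$.

For $l\ge2$, the variable $y_l$ is an increasing affine function of $u+\kappa_lv$, and the $\kappa_l$ are distinct. The operator $D_l$ contains $\partial_u$ and at least one more factor, so it removes $\Gamma u+F_0(v)$. Since $D_l\psi$ depends only on $u+\kappa_lv$, its coefficient of $e^{\lambda u}$ is $C_\lambda e^{\lambda\kappa_lv}$.

Multiplied by a power of $\prod_j\sigma_j$, this coefficient becomes a trigonometric polynomial, and so continues to a bounded function on $\mathbb R$. Hence all $C_\lambda$ vanish when $\kappa_l\ne0$.

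Near $-\infty$, therefore, $b_l$ is a polynomial plus a series of decaying exponentials, and the series is absent if $\kappa_l\ne0$. Each polynomial tends to $-\infty$, by integrability, while their sum is $O(|u|)$. So each is linear with positive slope. Since $b_l'$ is meromorphic along $J_l$ by Lemma 3, this proves (a).

It also shows that $\psi_{uv}=0$ near the end, so each $F_\lambda$ with $\lambda>0$ is constant. At a vertex we have $1/\theta>1$, and hence $F_1=\sum_j\Phi_j'(s_j(z_0))\,\sigma_j$. A constant combination of $\cos v$ and $\sin v$ is zero, which proves (b). $\square$

*Proof of Proposition 1.* Suppose that no end of either polygon corresponds to a finite point. By Lemma 4, the vertices correspond and have equal angles. The ends then have equal angles too, by the angle sum. The Schwarz–Christoffel formula makes $H$ affine, contrary to our choice of leaf.

By symmetry, we may thus assume the situation of Lemma 5. Since $n\ge3$, some variable, say $y_2$, has level lines oblique to those of $y_1$. Then $b_2'$ is a positive constant. As $q_2$ is integrable, $J_2$ has a finite right endpoint or a critical value $t_0$.

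If $t_0$ is critical, the hypersurface $y_2=t_0$ is a hyperplane section $s_j=\text{const}$. Conditioning on $y_2<t_0$ then gives two representations of the same kind. So we may assume that $t_0$ is the endpoint.

Now choose a new non-affine leaf, through a point with $y_2$ near $t_0$ and $y_3,\dots,y_n$ very negative. Its polygon $\tilde P$ is the oblique half-strip $\{y_1\in J_1,\ y_2<t_0\}$. At both vertices we have $b_l'>0$ for every $l\ge2$. So the analytic part of $\sum_lb_l(y_l)$ has a nonzero derivative there along the long sides.

By Lemma 5, with the two representations interchanged, neither vertex corresponds to an end of $P$. By Lemma 4, they correspond to vertices of $P$ whose exterior angles sum to $\pi$. Any further vertex of $P$ must correspond to the single end of $\tilde P$. The angle sum now forces $P$ to have one narrow end and no further vertex.

In the common disc coordinate, this gives

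$$H'=C\,\frac{\tau-\tau_1}{\tau-\tau_2},$$

where $\tau_1\ne\tau_2$ because $H$ is not affine. At the obtuse vertex $z_0$, of angle $\theta\pi$, the difference $|H'(z)-H'(z_0)|$ is then of exact order $|z-z_0|^{1/\theta}$. Since $1<1/\theta<2$, this contradicts Lemma 4. $\square$

### 3.5 Using several complex variables

**Proposition 2** *If $k\ge2$ and at least $k+1$ sources are not exponential-polynomial, then $\mathbf h$ is affine on every leaf.*

*Proof.* Let $H_l$ be the $l$th coordinate of $H$. Call $j$ *matched* if, for some $l$, we have $dz_j\wedge dH_l\equiv0$ on every leaf. By analyticity, it suffices that each leaf in a nonempty open set has some such $l$. We show that an unmatched source is exponential-polynomial.

*A finite endpoint.* Suppose that $I_j$ has a finite endpoint. For an open set of leaves, it defines a facet of $P$. We adapt an argument of Remmert and Stein (1960). For each $l$ with $J_l\ne\mathbb R$, the function $H_l$ takes values in a strip or half-plane. Compose it with a conformal mapping onto the unit disc, and call the result $G_l$.

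As $\mathbf z$ approaches a relative interior point of the facet, $\max_l|G_l(\mathbf z)|\to1$. Otherwise, along a sequence, $H(\mathbf z)$ would converge to a point of $\tilde P$ modulo the common kernel of these coordinates. The function $z_j\circ H^{-1}$ omits a half-plane, so it is constant along that kernel by Liouville's theorem. Then $s_j$ would converge to a point of $I_j$, which it does not.

Let $\mathbf e\in K$ satisfy $e_j=0$. Near the chosen boundary point, discs of fixed radius in the direction $\mathbf e$ lie in $P$. The Schwarz–Pick lemma gives $|\partial_{\mathbf e}G_l|\le C(1-|G_l|^2)$. So $\prod_l\partial_{\mathbf e}G_l$ tends to zero at the facet, and it vanishes identically by reflection.

Every such $\mathbf e$ therefore annihilates some $H_l$. A vector space is not a finite union of proper subspaces, so one $l$ serves for all $\mathbf e$. Hence $j$ is matched.

*The whole line.* Now let $j$ be unmatched. Then $I_j=\mathbb R$ and $s_j$ is unrecovered. It has no critical value: if $\operatorname{Re}H_l$ is constant on a real hyperplane $\operatorname{Re}z_j=\text{const}$, then $dz_j\wedge dH_l$ vanishes there and hence on the whole leaf. So $a_j$ is analytic on $\mathbb R$.

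Near a generic point of a generic leaf, take logarithms in (4), and replace $\bar{\mathbf z}$ by an independent variable $\bar{\boldsymbol\zeta}$. For each fixed $\boldsymbol\zeta$, we obtain a sum of holomorphic functions of the individual $z_i$ and $H_l$ that equals $\log\det H'(\mathbf z)$ plus a constant.

Group together the terms whose arguments have proportional differentials. The term $a_j(t_j+(z_j+\bar\zeta_j)/2)$ forms a group by itself. By Lemma 1, these functions of $z_j$ span a finite-dimensional space as $\boldsymbol\zeta$ varies. That space contains their derivatives in $\bar\zeta_j$. So $a_j$ satisfies a linear differential equation with constant coefficients, and $s_j$ is exponential-polynomial.

*Conclusion.* We may thus assume that $1,\dots,k+1$ are matched. After renumbering the $y_l$, we have $H_j=\phi_j(z_j)$ locally on each leaf. By general position, there are relations $\sum_{j\le k+1}\alpha_jz_j=0$ and $\sum_{j\le k+1}\tilde\alpha_j\phi_j(z_j)=0$ with all coefficients nonzero.

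Use $z_1,\dots,z_k$ as coordinates, and apply $\partial^2/\partial z_1\partial z_2$ to the second relation. This gives $\phi_{k+1}''=0$. By symmetry every $\phi_j$ is affine, and so is $H$. $\square$

### 3.6 Using independence across the leaves

*Proof of Theorem 2.* By Theorem 1(a), it remains to prove that all sources are recovered unless they are balanced gamma. By Propositions 1 and 2, $\mathbf h$ is affine on each leaf, with a linear part $M$ that depends analytically on the leaf. Let $N$ be the set of indices of the non-polynomial sources. We may assume that $N\supset\{1,\dots,n-1\}$.

*Step 1: a common scale factor.* A *break point* of an unrecovered variable is a finite endpoint or a critical value. Let $t_0$ be a break point of $s_j$. For an open set of leaves, $s_j=t_0$ bounds or cuts the leaf and is mapped into a level set $y_l=\tilde t_0$. There are only finitely many possibilities for $(l,\tilde t_0)$. By analyticity, one of them gives, on all leaves,

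$$\tilde L_lM=\rho_jL_j,\qquad y_l-\tilde t_0=\rho_j\,(s_j-t_0).\tag{9}$$

The first equation of (9) in fact holds for every $j\in N$, with a fixed $l$. This is clear if $s_j$ is recovered, and we have just shown it if $s_j$ has a break point. Otherwise $a_j$ is analytic on $\mathbb R$. If the equation failed for every $l$, the second case of (5) would apply on a generic leaf and make $s_j$ polynomial.

Renumber so that $l=j$. Then the $j$th coordinate of $D\mathbf h\,\mathbf z$ is $\rho_jz_j$, for $\mathbf z\in K$ and $j\in N$. Any $k+1$ coordinates satisfy one linear relation on $K$, unique up to a factor and with nonzero coefficients. The same is true on $\tilde K$. Since $|N|\ge n-1\ge k+1$, comparison of these relations shows that the ratios $\rho_i/\rho_j$ are constant.

After rescaling the $y_j$, we therefore have

$$M=\rho M_0,\qquad y_j=\rho s_j+\beta_j\quad(j\in N).$$

Here $M_0$ is fixed, while $\rho>0$ and the $\beta_j$ are analytic and constant on leaves.

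*Step 2: constant scale.* Suppose that $\rho$ is constant and that $s_j$ is unrecovered for some $j\in N$. By (9), $s_j$ has no break point, so $a_j$ is analytic on $\mathbb R$. As $s_j$ and $y_j$ are functionally independent, (5) shows that $a_j^{(r)}$ is constant. This contradicts $j\in N$. So $n-1$ sources are recovered, and hence all are.

*Step 3: the densities when the scale varies.* From now on, $\rho$ is not constant. Then no source is recovered.

Let $j\in N$. At a generic point, there is a direction in which $s_j$ is fixed and the derivative $\dot\rho$ is nonzero. Differentiating (5) in this direction gives

$$r\,a_j^{(r)}(s_j)+(s_j-\sigma)\,a_j^{(r+1)}(s_j)=0,\qquad\sigma=-\dot\beta_j/\dot\rho.$$

The quantity $\sigma$ is constant on the leaf, so $a_j^{(r)}(t)=C(t-\sigma)^{-r}$ on an interval. If $s_j$ had no break point, analyticity on $\mathbb R$ would force $C=0$, and $s_j$ would be polynomial.

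Hence $s_j$ has a break point. By (9), we may shift the variables so that $y_j=\rho s_j$, and then $\sigma=0$. Neither $s_j$ nor $y_j$ has a nonzero break point, since (9) would then make $\rho$ constant.

Condition on the signs of the $s_j$, $j\in N$. This preserves independence on both sides. Change signs so that these variables range over $(0,\infty)$. We obtain

$$a_j(t)=\gamma_j\log t+Q_j(t),\qquad b_j(t)=\gamma_j\log t+\tilde Q_j(t)\qquad(j\in N),$$

with polynomials $Q_j,\tilde Q_j$. The coefficients of the two logarithms agree by (5).

If $n\notin N$, then $a_n=Q_n$ is a polynomial on $\mathbb R$. In that case (4) shows that $b_n$ is analytic on $J_n$. Applying (5) with the representations interchanged shows that $b_n=\tilde Q_n$ is a polynomial too. Moreover $J_n=\mathbb R$, since every facet of a leaf lies in some $\{s_j=0\}$ with $j<n$.

By integrability, all the $Q_j$ and $\tilde Q_j$ are non-constant, with negative leading coefficients. If $n\notin N$, then $Q_n$ and $\tilde Q_n$ have even degree.

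*Step 4: the degrees.* Put $\Lambda_j=\tilde L_jM_0$, so that $\Lambda_j=L_j$ for $j\in N$. The logarithmic terms contribute only a constant on each leaf. Hence, by (4),

$$\sum_jQ_j\big(s_j+L_j(\mathbf v)\big)-\sum_j\tilde Q_j\big(y_j+\rho\Lambda_j(\mathbf v)\big)\tag{10}$$

does not depend on $\mathbf v\in V$.

Let $d$ be the largest degree that occurs, and let $-\mu_j$ and $-\tilde\mu_j$ be the coefficients of $t^d$ in $Q_j$ and $\tilde Q_j$. Thus $\mu_j,\tilde\mu_j\ge0$. The terms of degree $d$ in (10) give $\sum\mu_jL_j^d=\rho^d\sum\tilde\mu_j\Lambda_j^d$. Since $\rho$ varies,

$$\sum_j\mu_jL_j^d=\sum_j\tilde\mu_j\Lambda_j^d=0.\tag{11}$$

It follows that $d$ is odd. The indices with $(\mu_j,\tilde\mu_j)\ne(0,0)$ therefore lie in $N$, and by (11) there are at least two of them.

Suppose that $d\ge3$. The terms of degree $d-1$ in (10) give

$$\sum_{j\in N}(\mu_j-\rho^d\tilde\mu_j)\,s_j\,L_j^{d-1}=B+\rho^{d-1}\tilde B,$$

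with fixed forms $B,\tilde B$ on $V$. For all but finitely many values of $\rho$, the left side is a linear function of $\mathbf s$ of rank at least two. The corresponding level sets of $\rho$ then lie in affine subspaces of codimension at least two. This is impossible near a point where $d\rho\ne0$.

Hence $d=1$. So $N$ contains every index, and the conditioned sources are gamma variables. By (11), their rates satisfy $\sum_j\mu_jL_j=0$.

Finally, return to the original signs, in which $\mu_j$ has the sign of $s_j$. If some $I_j$ were the whole line, the last relation would hold for both signs of $s_j$, with the other terms unchanged. Subtraction would give $L_j=0$, which is false. Thus every $I_j$ is a half-line, and the conditioning was void. The relation $\sum_j\mu_jL_j=0$ says that the real part of $\sum_j\mu_jz_j$ vanishes on $K$, so this complex linear form vanishes there. The sources are balanced gamma. $\square$

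## 4 Discussion

We have placed the two results of Hyvärinen and Pajunen (1999) in one family of models, indexed by the number $k$ of Cauchy–Riemann equations. For three or more sources, the change from non-uniqueness to uniqueness occurs already at $k=1$, for the densities described in Theorem 2. In model (3), one conformal pair of sensors is enough to undo an otherwise arbitrary analytic mixture in all the remaining sensors.

The model $\mathbf x=\mathbf F(\mathbf A\mathbf s)$ shows the threshold clearly. Take $n\geq3$ logistic, Student or uniform sources and a generic $\mathbf A$. With $n$ complex sensors the solution is not unique. With any number $m$ of sensors such that $n/2\le m<n$, it is unique.

The restriction $n\ge3$ in Theorem 2 is necessary. For two independent standard half-normal sources, the real and imaginary parts of $\log(s_1+is_2)$ are again independent.

Some cases are not settled here. Theorem 1(b) needs many polynomial sources, while Theorem 2 allows only one, and we do not classify the cases in between. We do not know whether the additional condition for $k\ge2$ is needed. General position was required of all solutions, and not only of the true model. Finally, the results concern exact distributions. They give neither a stability estimate nor an algorithm, although the proof suggests estimating the ridges of the conditional densities on the leaves.
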